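# WHEN THE HISTORY IS CENSORED TOO: A SQUARE-ROOT LAW FOR CONTROL ARMS OVER FIXED-LENGTH JOB HISTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resource allocators size a job from the usage of its earlier runs, which they also sized. A kill therefore hides both a label and a feature of later jobs. We determine what this costs when jobs arrive in $T$ groups, or *signatures*, of $H$ runs each. Requirements are bounded, arbitrarily dependent within a signature, and unaffected by allocations. The benchmark is an arbitrary finite class of history-dependent policies of log-size $d$.

We prove three results, each up to logarithmic factors. First, fix $H\ge2$ and place a fraction $f\le1/2$ of the signatures in an uncensored control arm. For $d\gtrsim\log(1/f)$ and $T\ge df^{-3/2}$, the minimax regret of the learned policies is $\sqrt{dT/\sqrt f}$. The whole log is thus worth $\sqrt f\,T$ uncensored signatures. Second, take i.i.d. signatures and require every job to be killed with probability at most a fixed $\alpha\le1/2$. For fixed $H\ge2$ and $\log T\lesssim d\le\alpha T$, the minimax cumulative over-allocation is $d^{2/5}T^{3/5}$, whereas uncensored training data allow $\sqrt{dT}$. Third, when $d$ and $H$ are $T^{o(1)}$, the exponent stays $3/5$ (up to $o(1)$) for $2\le H=o(\log T)$ and is $2/3$ for $H\ge\log_2T$. The results are statistical: our algorithms enumerate the policy class.

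## 1. INTRODUCTION

A job that exceeds its memory limit is killed, and its true requirement is never recorded. The recent paper [1] studies this *endogenous censoring*. It gives a rule with per-round coverage and proposes a control arm, a fraction $f$ of generously allocated jobs, to keep the upper tail visible.

Two questions remain after that work. The first is how much censoring itself costs: the lower bound in [1] also holds under full observation. The second is how large the control arm must be for a general model: the threshold in [1] is derived for a strongly convex surrogate, and the non-convex case is left as a conjecture.

Both questions depend on something that the system in [1] has and its theory omits. Its predictor uses user history, its workload consists of repeated job signatures, and its live control arm is assigned by signature. Production autoscalers also allocate from past usage [2]. In such systems the *inputs* of a policy are censored by its own earlier decisions. If the deployed policy loses a job, the log does not show what a more generous policy would have seen, or what it would have done next. Evaluating that policy seems to require either deploying it or relying on the control arm alone.

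We show that the two kinds of data can be combined to do polynomially better than this suggests, and that our combination is optimal up to logarithms for every fixed history length.

**Contributions.** Throughout, the policy class is finite, requirements are bounded, and allocations do not affect requirements.

1. For fixed $H\ge2$, a control fraction $f$ gives an effective sample size of $\sqrt f\,T$, up to logarithms, once $T\ge df^{-3/2}$ and $d\gtrsim\log(1/f)$ (Theorems 1–2). This is the geometric mean of the control and total sample sizes. The upper bound needs no convexity, smoothness or stochastic assumption.
2. For i.i.d. signatures, we give a rule that is valid for every job and has excess allocation $\tilde O((d/t)^{2/5})$ on signature $t$, for fixed $H$ and $\alpha$ (Theorem 3). For $H\ge2$ and $\alpha\le1/2$, no rule improves the exponent, even one that is valid only on average (Theorem 4).
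3. For $d,H=T^{o(1)}$, the exponent leaves $3/5$ when $H$ reaches order $\log T$ (Corollary 2). At that length, a control arm assigned job by job can fail even with $f=1/2$ (Proposition 2).

## 2. RELATED WORK

**Censored labels.** For a fixed score, online conformal prediction with censored feedback admits $\tilde O(\sqrt T)$ regret [3], and has also been studied for adversarial data [4]. Censoring costs almost nothing in the repeated newsvendor problem [5]. Multistage results such as [6, 7] assume independent inputs. In [7], the sample requirement is inversely proportional to the usable fraction of the logs. In our setting dependence is the reason to use history at all, and the censored part of the log turns $f$ into $\sqrt f$.

**General policy classes.** We know of two earlier bounds that apply to our problem. Treating each policy as a bandit arm gives $\tilde O(\sqrt{|\Pi|T})$, with long-run coverage in [8]; this is exponential in $d$. Learning from the control arm alone is label-efficient prediction [9] and gives $d^{1/3}T^{2/3}$. Hindsight learning [10] assumes complete traces. Online probing [11] studies costly features that are either bought or not, whereas an allocation is a real threshold. The exponent $3/5$ also occurs in pricing under curvature assumptions [12]; we make no such assumption.

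**Borrowed techniques.** Our estimator adds a correction to an approximate estimate, as in doubly robust evaluation [13] and its clustered form [14]. Lemma 2 is a truncated, weighted range tree [15]. Castiglioni, Lunghi and Marchesi [16] use a related decomposition to learn a multivariate CDF from one-bit queries at a rate whose exponent is independent of the dimension. They decompose the unknown distribution. We decompose the learner's distribution over policies, separately for each observed history. We also use exponential weights [17, 18], Lagrangian play [19], reservoir sampling [20], and a planted perturbation in the style of posted-price lower bounds [21].

## 3. PROBLEM SETUP

**Data and decision.** A signature is a sequence $(X_1,R_1,\dots,X_H,R_H)$ of features $X_h$ and requirements $R_h\in[0,1]$. It does not depend on the allocations. For job $h$ the allocator sees $X_h$, chooses $a_h\in[0,1]$, and observes
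$$O_h=R_h\ \text{ if }R_h\le a_h,\qquad O_h=\dagger\ \text{ (a kill) otherwise.}$$
We call $O=(O_1,\dots,O_H)$ the *record*, and write $k_h=\mathbf 1\{O_h=\dagger\}$.

A *policy* is a measurable map $(X_{1:h},O_{1:h-1})\mapsto a_h$. The policy *cap* always allocates $1$, so its record is $R$. We are given a finite class $\Pi$ and a number $d\ge\ln(|\Pi|+H)$. Any model family stored in $O(d)$ bits qualifies, convex or not.

Signatures $t=1,2,\dots$ are served one after another. A *rule* is any randomized way to choose allocations from everything observed so far. It need not follow a policy in $\Pi$.

**Control arms.** A *loss* is a known function $\ell(\pi,X,o)\in[0,1]$, such as a weighted sum of allocations and kills. Let $\ell_t(\pi)$ be its value at the record that $\pi$ would produce on signature $t$.

An *$f$-design* draws $\pi_t\in\Pi$ using earlier data. With probability $f$, independently, it serves the whole signature with cap. Otherwise it runs $\pi_t$. Its regret is
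$$\mathrm{Reg}_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t\le T}\big(\ell_t(\pi_t)-\ell_t(\pi)\big).$$
The control arm itself adds at most $fT$ to the loss incurred.

**Goal.** For coverage, let the signatures be i.i.d. with unknown law $P$. A rule is *valid* if, for all $P$, $t$ and $h$,
$$\Pr(\text{job }h\text{ of signature }t\text{ is killed})\le\alpha .$$
The cost of a signature is $c=\frac1H\sum_ha_h$. Let $\mathrm{OPT}$ be the least expected cost of a mixture of policies in $\Pi\cup\{\mathrm{cap}\}$ with $\mathbb Ek_h\le\alpha$ for all $h$. The rule's *excess* on signature $t$ is $\mathcal E_t=\mathbb Ec_t-\mathrm{OPT}$.

Fix a signature. For $S\subseteq\{1,\dots,H\}$, let $R^S$ be $R$ with the entries in $S$ replaced by $\dagger$. For any word $o$, let $a_h^\pi(o)$ be the allocation of $\pi$ after $(X_{1:h},o_{1:h-1})$, and put
$$\Pi(o)=\{\pi\in\Pi:\ o_h\le a_h^\pi(o)\text{ whenever }o_h\ne\dagger\}.$$

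**Lemma 1 (a record is an orthant of policies).** *Policy $\pi$ produces the record $R^S$ if and only if $\pi\in\Pi(R^S)$ and $a_h^\pi(R^S)<R_h$ for all $h\in S$.*

*Proof.* If the record of $\pi$ agrees with $R^S$ before job $h$, then $\pi$ allocates $a_h^\pi(R^S)$. The two agree at $h$ exactly when the stated condition at $h$ holds. Induct on $h$. ∎

After observing a record $o$, the learner knows $\Pi(o)$ and all the points $a^\pi(o)$. The censored requirements enter only as the unknown corner of an orthant.

## 4. THE SQUARE-ROOT LAW

### 4.1 Combining the two arms

For intuition, suppose one job was killed, and sort the policies into $K$ equally weighted groups by their allocation to it. Treated data estimate group averages with variance about $K$. The hidden requirement splits only one group, so control data correct the averages with variance about $1/(Kf)$. Taking $K=f^{-1/2}$ balances the two.

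With several kills, a grid of groups would give an exponent that worsens with their number. The next lemma avoids this. Write $\Phi(k,L)=\sum_{j=0}^k\binom Lj$.

**Lemma 2 (orthant decomposition).** *Let $A$ be a finite set with weights $Q\ge0$ and points $z^\pi\in\mathbb R^k$. Let $L\ge0$ be an integer and $\Phi=\Phi(k,L)$. There is a list of subsets of $A$ such that:*

- *each element belongs to at most $\Phi$ listed sets;*
- *each orthant $\{\pi:z_j^\pi<r_j\ \forall j\}$ is a disjoint union of at most $2\Phi-1$ listed sets and a remainder of weight at most $\Phi2^{-L}Q(A)$.*

For $0<f\le1/2$, set
$$L=\big\lceil\tfrac12\log_2(1/f)\big\rceil,\qquad \Phi=\Phi(H,L),\qquad \Gamma(f)=4^{H+1}\Phi^2 .$$
For fixed $H$, the factor $\Gamma(f)$ is polylogarithmic in $1/f$.

**Proposition 1 (estimators).** *Suppose an $f$-design with $0<f\le1/2$ draws its policy from a known distribution $Q$. There is an estimator $\hat\ell$, computed from the observed features and record, such that for every signature*
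$$\mathbb E\hat\ell(\pi)=\ell(\pi),\qquad \mathbb E\sum_\pi Q(\pi)\hat\ell(\pi)^2\le V,\qquad |\hat\ell|\le B,$$
*with $(V,B)=(\Gamma(f)/\sqrt f,\ \Gamma(f)/f)$. One can also achieve $(1/f,1/f)$ for every $H$, and $(6,2/f)$ for $H=1$.*

**Theorem 1 (upper bound).** *For every $\Pi$, $T$, $0<f\le1/2$ and each pair $(V,B)$ in Proposition 1, there is an $f$-design such that, on every sequence of signatures,*
$$\mathrm{Reg}_T\le2\sqrt{VdT}+Bd .$$

Proofs are in Appendix A.

### 4.2 The law is tight

The lower bounds in this subsection use the loss $\frac1{2H}\sum_h(a_h+\frac12k_h)$.

**Theorem 2 (lower bound).** *Let $m\ge1$ and $b\ge0$ be integers. Suppose $H\ge3b+2$, $0<f\le2^{-b}$ and $T\ge mf^{-3/2}$, and put $\phi=\sqrt{f/2^b}$. There is a class of at most $(10/f)^m$ policies on which every $f'$-design with $0\le f'\le f$ has, for some i.i.d. law,*
$$\mathrm{Reg}_T\ge\frac1{16000H}\sqrt{\frac{mT}{\phi}} .$$

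**Corollary 1 (effective sample size).** *Let $0<f\le1/2$, $d\ge\ln(20H/f)$ and $T\ge df^{-3/2}$. The minimax regret of $f$-designs is:*

- *$\sqrt{dT/\sqrt f}$ for fixed $H\ge2$, up to factors polylogarithmic in $1/f$;*
- *$\sqrt{dT/f}$ for $H\ge3\log_2(1/f)+2$, up to a factor $O(H\sqrt{\ln(H/f)})$.*

*Proof.* In Theorem 2 take $m=\lfloor d/\ln(20H/f)\rfloor$, with $b=0$ or $b=\lfloor\log_2(1/f)\rfloor$. In Theorem 1 use the first or second pair $(V,B)$. The condition on $T$ absorbs the term $Bd$. ∎

For fixed $H\ge2$, balancing this regret against the price $fT$ of the arm gives a control fraction of order $(d/T)^{2/5}$. A design with no control arm has regret $\Omega(m^{1/3}T^{2/3})$ already at $H=2$: take $b=0$ and $f=(m/T)^{2/3}$ in Theorem 2.

### 4.3 The unit of randomization

A *job-level design* draws $\pi_t\in\Pi$ as before, but replaces each allocation by $1$ independently with probability $f$. Every job is then uncensored with probability at least $f$. This can be far from enough.

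**Proposition 2 (job-level control can fail).** *For every $T\ge2$ there are $H=O(\log T)$ and a class of $T^{O(1)}$ policies on which every job-level design with $f\le1/2$ has $\mathrm{Reg}_T=\Omega(T/\log T)$ for some i.i.d. law.*

On the same class, an arm assigned by signature achieves $O(\sqrt{T\log T})$ for any constant $f\in(0,1/2]$, by Theorem 1. The proofs of Theorem 2 and Proposition 2 are in Appendix B.

## 5. THE PRICE OF CENSORING FOR A VALID ALLOCATOR

Let $\Gamma_t=\Gamma\big(\min\{\frac12,(d/t)^{2/5}\}\big)$. Below, $C$ and $c_0$ are positive absolute constants.

**Theorem 3 (validity for every job).** *For every $\alpha\in(0,1)$ and every $\Pi$, there is a valid rule such that, for all $P$ and $t$,*
$$\mathcal E_t\le\frac C\alpha\,\Gamma_t\Big(\frac dt\Big)^{2/5}.$$
*There is also a valid rule with $\mathcal E_t\le\frac C\alpha(d/t)^{1/3}$. If $H=1$, or if the true requirements are disclosed after each signature ends, there is one with $\mathcal E_t\le\frac C\alpha(d/t)^{1/2}$.*

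**Theorem 4 (lower bound for all rules).** *Let $0<\alpha\le1/2$, $H\ge2$, and let $m\ge1$ be an integer with $n=\alpha T/m\ge1$. There is a class of at most $(10T)^m$ policies with the following property. Every rule whose expected total number of kills is at most $\alpha HT$ under every $P$ satisfies, for some $P$,*
$$\frac1T\sum_{t\le T}\mathcal E_t\ \ge\ \frac{c_0\,\alpha}H\,\min\big\{2^{H/15}n^{-2/5},\ n^{-1/3}\big\}.$$

The proofs are in Appendices A and B. Disclosure changes neither the policies nor $\mathrm{OPT}$. The gap between the exponents $1/2$ and $2/5$ is therefore caused by the censoring of the training data.

**Corollary 2 (minimax rates).** *Fix $\alpha\in(0,1/2]$. Let $\mathfrak R$ be the minimax value of $\sum_{t\le T}\mathcal E_t$ over valid rules, for the worst class with $\ln(|\Pi|+H)\le d$. Assume $\ln(20HT)\le d\le\alpha T$.*

1. *For every fixed $H\ge2$, $\mathfrak R=\tilde\Theta(d^{2/5}T^{3/5})$.*
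2. *Suppose $d,H=T^{o(1)}$. Then $\mathfrak R=T^{3/5+o(1)}$ if $2\le H=o(\log T)$, while $\mathfrak R\ge T^{3/5+\Omega(1)}$ if $H=\Omega(\log T)$, and $\mathfrak R=T^{2/3+o(1)}$ if $H\ge\log_2T$.*

*Proof.* Apply Theorem 4 with $m=\lfloor d/\ln(20HT)\rfloor$, and sum Theorem 3 over $t$. Since $\Phi\le(e(L+H)/H)^H$ and $L=O(\log T)$, we have $\Gamma_T=T^{o(1)}$ when $H=o(\log T)$. ∎

## 6. DISCUSSION AND LIMITATIONS

- **Computation.** The algorithms keep one weight per policy. They show what any non-convex class can attain statistically. They do not prove the conjecture of [1] about contraction of ordinary retraining.
- **Reactive users.** The control arm is fully informative because requirements do not respond to kills. User adaptation is outside the model, as are overlapping signatures.
- **Marginal validity.** The guarantee in Theorem 3 averages over past data and the rule's randomness. The rule restarts about $\ln T$ times, which an operator may find unattractive.
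- **Worst case.** The lower bounds use discrete requirements and a kill constraint or fixed kill penalty. Smooth laws or linear shortage costs may be easier. We do not determine the dependence on $\alpha$, or the exact exponent when $H=\Theta(\log T)$ is below $\log_2T$.

## 7. CONCLUSION

When an allocator reads a history that it has censored, its treated data lose part of their value, but not all of it. For finite classes and any fixed number $H\ge2$ of runs, they raise the effective sample size from $fT$ to $\sqrt f\,T$, up to logarithms. This gives the exponent $3/5$ for valid allocation. In the worst case, the advantage disappears once histories are logarithmically long.

## STATEMENTS

The paper is theoretical and uses no data or experiments. All proofs appear above or in the appendices.

## APPENDIX A. PROOFS OF THE UPPER BOUNDS

**Proof of Lemma 2.** Induct on $L$. The empty set is trivial. If $k=0$, list $A$ itself. If $L=0<k$, list nothing and take the whole orthant as the remainder.

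Otherwise sort $A$ by its last coordinate, breaking ties in a fixed way. Choose $\pi_0$ so that the elements before it, $A^-$, and those after it, $A^+$, each have weight at most $Q(A)/2$. The list consists of:

- the singleton $\{\pi_0\}$;
- the lists for $A^-$ and for $A^+$ with parameters $(k,L-1)$;
- the list for $A^-$ with parameters $(k-1,L-1)$, ignoring the last coordinate.

Each element lies in at most $\Phi(k,L-1)+\Phi(k-1,L-1)=\Phi(k,L)$ sets.

If $r_k\le z_k^{\pi_0}$, the orthant lies in $A^-$ and induction applies. Otherwise the last constraint holds throughout $A^-$. The orthant is then the disjoint union of a $(k-1)$-dimensional orthant in $A^-$, possibly $\{\pi_0\}$, and an orthant in $A^+$. This uses at most
$$\big(2\Phi(k-1,L-1)-1\big)+1+\big(2\Phi(k,L-1)-1\big)=2\Phi(k,L)-1$$
sets. The remainders have total weight at most $\Phi(k,L)\,2^{-(L-1)}Q(A)/2$. ∎

**A smoothing kernel.** Put $\tau=\sqrt f$, so that $2^{-L}\le\tau$. Given a word $o$, apply Lemma 2 to $A=\Pi(o)$, with the weights $Q$ and the points $(a_h^\pi(o))_{h:\,o_h=\dagger}$. The dimension is at most $H$, so the lemma's bounds hold with $\Phi=\Phi(H,L)$.

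Let $\psi(\pi)$ be the 0–1 vector recording which listed sets contain $\pi$. It is zero outside $\Pi(o)$, and $\|\psi(\pi)\|^2\le\Phi$. Define
$$\Sigma=\sum_\pi Q(\pi)\psi(\pi)\psi(\pi)^\top,\qquad W_o(\pi,\sigma)=\psi(\pi)^\top(\Sigma+\tau I)^{-1}\psi(\sigma),$$
and $(W_og)(\pi)=\sum_\sigma Q(\sigma)W_o(\pi,\sigma)g(\sigma)$. The kernel depends only on $Q$, $X$ and $o$. Write $\|g\|_Q^2=\sum_\pi Q(\pi)g(\pi)^2$.

**Lemma 3 (kernel bounds).** *We have $|W_o|\le\Phi/\tau$ and $\sum_{\pi,\sigma}Q(\pi)Q(\sigma)W_o(\pi,\sigma)^2\le\Phi/\tau$. If $g$ is the indicator of an orthant in $\Pi(o)$, then*
$$\|g-W_og\|_Q^2\le3\Phi\tau,\qquad \|g-W_og\|_\infty\le4\Phi^2 .$$

*Proof.* The first bound is Cauchy–Schwarz. The double sum equals $\operatorname{tr}[\Sigma^2(\Sigma+\tau I)^{-2}]$, which is at most $\operatorname{tr}\Sigma/\tau\le\Phi/\tau$.

By Lemma 2, $g=\psi^\top w+e$, where $\|w\|^2\le2\Phi$ and $e$ is the indicator of a set of weight at most $\Phi\tau$. For the first part,
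$$\psi^\top w-W_o(\psi^\top w)=\tau\,\psi^\top(\Sigma+\tau I)^{-1}w .$$
This is at most $\sqrt2\,\Phi$ in absolute value. Since $x/(x+\tau)^2\le1/(4\tau)$ for $x\ge0$, its squared $Q$-norm is at most $\Phi\tau/2$.

The operator $W_o$ is self-adjoint on $L^2(Q)$. Its nonzero eigenvalues are those of $\Sigma(\Sigma+\tau I)^{-1}$, so they lie in $[0,1]$. Hence $\|e-W_oe\|_Q^2\le\Phi\tau$. Also $|e-W_oe|\le1+(\Phi/\tau)(\Phi\tau)=1+\Phi^2$. The triangle inequality gives both claims. ∎

**Proof of Proposition 1.** Let $g_S(\pi)$ indicate that $\pi$ produces $R^S$. By Lemma 1, this is an orthant in $\Pi(R^S)$. Write $W_S=W_{R^S}$ and $\ell_S(\pi)=\ell(\pi,X,R^S)$. Then $\ell(\pi)=\sum_S\ell_S(\pi)g_S(\pi)$. If $\sigma\sim Q$ is the drawn policy and $O$ is the observed record, set
$$\hat\ell(\pi)=\begin{cases}\dfrac1{1-f}\,\ell(\pi,X,O)\,W_O(\pi,\sigma)&\text{on a treated signature},\\[2ex]\dfrac1f\displaystyle\sum_S\ell_S(\pi)\,(g_S-W_Sg_S)(\pi)&\text{on a control signature}.\end{cases}$$
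The second line is computable because a control signature reveals $R$.

*Mean.* On a treated signature, $O=R^S$ exactly when $g_S(\sigma)=1$. The first line therefore contributes
$$\sum_S\ell_S(\pi)\sum_\sigma Q(\sigma)g_S(\sigma)W_S(\pi,\sigma)=\sum_S\ell_S(\pi)(W_Sg_S)(\pi)$$
to the expectation. Adding the contribution of the second line gives $\ell(\pi)$.

*Second moment.* There are $2^H$ sets $S$. By Lemma 3, the first line contributes at most $2\cdot2^H\Phi/\tau$, and the second at most $4^H\cdot3\Phi\tau/f$. The sum is at most $\Gamma(f)/\sqrt f$.

*Range.* The two lines are bounded by $2\Phi/\tau$ and $4\cdot2^H\Phi^2/f$. Both are at most $\Gamma(f)/f$.

*The other pairs.* For $(1/f,1/f)$, use $\ell(\pi)/f$ on control signatures and $0$ otherwise. For $H=1$, let $q=Q\{\sigma:R\le a^\sigma\}$. The job completes with probability $p=f+(1-f)q$. Use
$$\hat\ell(\pi)=\ell(\pi,X,\dagger)+\frac{\mathbf 1\{\text{completed}\}}p\,\mathbf 1\{R\le a^\pi\}\big(\ell(\pi,X,R)-\ell(\pi,X,\dagger)\big).$$
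This is unbiased and bounded by $2/f$. Its averaged second moment is at most $2+2q/p\le6$. ∎

**Proof of Theorem 1.** Draw $\pi_t$ from $Q_t(\pi)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(\pi))$, with $\eta=\min\{\sqrt{d/(VT)},1/B\}$. Since $|\eta\hat\ell_t|\le1$, we may use $e^{-x}\le1-x+x^2$. Comparing the total weight with the weight of $\pi$ gives, for every $j\le T$,
$$\sum_{t\le j}\Big(\sum_\sigma Q_t(\sigma)\hat\ell_t(\sigma)-\hat\ell_t(\pi)\Big)\le\frac d\eta+\eta\sum_{t\le j}\sum_\sigma Q_t(\sigma)\hat\ell_t(\sigma)^2 .$$
Take expectations and apply Proposition 1. The right side is at most $d/\eta+\eta VT\le2\sqrt{VdT}+Bd$. ∎

This proof covers every prefix $j\le T$, random signatures, and loss functions chosen from earlier observations. We use all three facts next.

**Proof of Theorem 3.** We control kills on every prefix of a block, join the blocks, and then convert prefix averages into per-job guarantees.

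*Step 1: one block of length $n$.* Run the design of Theorem 1 on $\Pi\cup\{\mathrm{cap}\}$, with horizon $n$ and losses
$$\ell_t=\frac\alpha3\,c+\frac23\sum_{h=1}^Hp_{t,h}k_h\in[0,1].$$
Here $p_t$ is a distribution on $\{0,\dots,H\}$ produced by a second exponential-weights learner. That learner receives the observed gain $k_{t,h}-\alpha$ for $h\ge1$, and gain $0$ for $h=0$. The gains lie in an interval of length one. With a suitable fixed rate, its regret on every prefix is at most $\sqrt{n\ln(H+1)/2}\le\sqrt{nd}$ [18, Theorem 2.2].

Put $\rho=fn+2\sqrt{Vdn}+Bd$. This bounds the first learner's regret on every prefix, including the cost of the control arm. For $j\le n$, let
$$G=\sum_{t\le j}\mathcal E_t,\qquad \Delta=\max_h\Big(\sum_{t\le j}\mathbb Ek_{t,h}-\alpha j\Big)_+ .$$
Given the past, the optimal mixture has expected loss at most $\frac\alpha3\mathrm{OPT}+\frac{2\alpha}3\sum_{h\ge1}p_{t,h}$. Therefore
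$$\alpha G+2\,\mathbb E\sum_{t\le j}\sum_{h\ge1}p_{t,h}(k_{t,h}-\alpha)\le3\rho .$$
The second learner's guarantee and $V\ge1$ now give
$$\alpha G+2\Delta\le3\rho+2\sqrt{nd}\le4\rho .$$

The policy run at time $t$ is independent of signature $t$. The time average of these policies is thus a mixture with cost $\mathrm{OPT}+G/j$ and kill probabilities at most $\alpha+\Delta/j$. Mixing it with cap at weight $\min\{1,\Delta/(\alpha j)\}$ makes it feasible, and raises its cost by at most that weight. Hence $\alpha G\ge-\Delta$. It follows that $\Delta\le4\rho$ and $G\le4\rho/\alpha$.

Precede this procedure by $\lceil4\rho/\alpha\rceil$ signatures served with cap, and stop after $n$ signatures in total. On every prefix of length $j$, the expected number of kills at each position is now at most $\alpha j$. The cumulative excess is at most $9\rho/\alpha$.

*Step 2: tuning.* Take $f=(d/n)^\gamma$. The three estimators give the following bounds.

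| Estimator $(V,B)$ | $\gamma$ | Bound on $\rho$ |
|---|---|---|
| $(\Gamma/\sqrt f,\ \Gamma/f)$ | $2/5$ | $4\Gamma_n\,d^{2/5}n^{3/5}$ |
| $(1/f,\ 1/f)$ | $1/3$ | $4\,d^{1/3}n^{2/3}$ |
| $(6,\ 2/f)$, for $H=1$ | $1/2$ | $8\sqrt{dn}$ |

With disclosure, use the exact losses, so $V=B=1$ and no control arm is needed. Then $\rho\le3\sqrt{dn}$ for $n\ge d$, and we set $\gamma=1/2$. In every case, if $(d/n)^\gamma>1/2$, serve the entire block with cap. This has excess at most $n\le2d^\gamma n^{1-\gamma}$.

Run blocks of lengths $1,2,4,\dots$ in order. The first $t$ signatures meet only blocks of length at most $t$, and $\Gamma_n$ is nondecreasing in $n$. For every $t$, the resulting *base rule* has at most $\alpha t$ expected kills at each position. Its cumulative excess is at most $\frac C\alpha d^\gamma t^{1-\gamma}$, times $\Gamma_t$ in the first case.

*Step 3: every job.* Before signature $s$, with probability $1/s$ and independently of everything else, discard all data and restart the base rule. The last restart up to time $t$ is at $s$ with probability
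$$\frac1s\prod_{i=s+1}^t\Big(1-\frac1i\Big)=\frac1t .$$
The signatures are i.i.d. So signature $t$ is served like the base rule's signature number $j$, with $j$ uniform on $\{1,\dots,t\}$. Its kill probabilities and excess equal the base rule's averages over the first $t$ signatures. ∎

## APPENDIX B. PROOFS OF THE LOWER BOUNDS

We work with the penalized total $\Lambda=\sum_h(a_h+\frac12k_h)$. One family of laws serves all three lower bounds.

### B.1 One signature

Fix integers $b\ge0$ and $K\ge9$, and $\epsilon>0$ with $\theta:=8K\epsilon\le1/8$. A signature consists of the following jobs, in order.

- **$b$ triples.** Triple $j$ uses independent fair bits $Y_j,U_{j1},U_{j2}\in\{0,1\}$. Its requirements are
$$\frac{27+2Y_j+U_{j1}}{48},\qquad\frac{27+2Y_j+U_{j2}}{48},\qquad\frac{Y_j}4 .$$
- **A threshold job.** An independent index $I$ equals each of $1,\dots,K$ with probability $1/(4K)$, and equals $\top$ with probability $3/4$. The requirement is $5I/(32K)$, or $1$ if $I=\top$.
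- **A final job.** Its requirement is $1/4$ with probability $p(I)$, and $1$ otherwise.

If $H>3b+2$, append jobs with requirement $0$.

Under the null law $P_0$, $p(i)=1/4$ for $i\le K$ and $p(\top)=3/4$. Alternatives are indexed by $\omega=(s,i)\in\mathcal A=\{1,2\}^b\times\{1,\dots,K-1\}$. The law $P_\omega$ changes only
$$p(i)=\tfrac14-\theta\chi_s,\qquad p(i+1)=\tfrac14+\theta\chi_s,\qquad\text{where }\chi_s=(-1)^{\sum_jU_{j,s_j}}.$$
For $b=0$, we have $\chi_s=1$.

A *strategy* is a deterministic way to serve one signature. We use the following terms.

- The strategy *touches* one of the first two jobs of a triple if it allocates at least $27/48$. We reveal a touched job's requirement even if it is killed. A strategy may ignore this extra information. An untouched job is always killed and reveals nothing.
- $E_s$ is the event that it touches job $s_j$ in every triple $j$.
- Its *level* $J$ is $\top$ if it allocates $1$ to the threshold job. Otherwise $J$ is the largest $i\in\{0,\dots,K\}$ with $5i/(32K)$ at most that allocation.
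- It *looks* if it allocates at least $1/4$ to the final job.
- It *deviates* (event $D$) if it touches both jobs in some triple, or has $J=\top$, or looks after the threshold job has completed.

Put $u=\Pr(D)$ and $v_\omega=\Pr(E_s,\,J=i,\,D^c)$. These events are decided before the final job's outcome, so their probabilities are the same under all the laws. Outside $D$, at most one $E_s$ occurs. Hence $\sum_\omega v_\omega\le1$.

Let $r_0$ and $r_\omega$ be the strategy's expected $\Lambda$ minus the optimum, under $P_0$ and $P_\omega$. Let $\kappa_\omega$ be the KL divergence from the law of its observations under $P_0$ to that under $P_\omega$. Write $\operatorname{avg}$ for the uniform average over $\mathcal A$.

**Lemma 4 (one signature).** *Each law has an optimal strategy that never deviates and ignores the extra information. Every strategy satisfies*
$$r_0\ge\frac u{16},\qquad r_\omega\ge\epsilon\Big(\frac12-v_\omega\Big),$$
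$$\kappa_\omega\le10\theta^2\Pr(E_s),\qquad \operatorname{avg}\kappa_\omega\le2700\,\epsilon^2\Big(\frac1{2^bK}+Ku\Big).$$

*Proof. The triples.* Condition on everything seen before a triple. The contributions to $\Lambda$ are as follows.

- An untouched job costs at least $1/2$.
- The first touch costs at least $5/8$ in expectation. Either it allocates at least $30/48$, or it allocates at least $27/48$ and is killed with probability at least $1/4$.
- A second touch costs at least $27/48=1/2+1/16$.
- The third job always costs at least $Y_j/4$, which has mean $1/8$. If neither earlier job was touched, it costs at least $1/4$ in expectation.

Whether a first touch occurs is decided before anything in the triple is learned. So the triple costs at least $\frac54+\frac1{16}\Pr(\text{two touches})$. Cost $5/4$ is attained by allocating $5/8$ to either one of the first two jobs, $0$ to the other, and $Y_j/4$ to the third.

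*The last two jobs.* Condition on all observations from the triples. An untouched bit remains fair, so the conditional mean of $\chi_s$ is $\bar\chi=\chi_s\mathbf 1_{E_s}$. The conditional law of the last two jobs is obtained by replacing $\chi_s$ with $\bar\chi$. Under $P_0$, set $\bar\chi=0$.

Suppose the final requirement is $1/4$ with conditional probability $p$. The final job costs at least $1/2$ without a look, and at least $\frac12-\frac12(p-\frac12)$ with one. The allocations $0$ and $1/4$ attain these values.

At level $J=j\le K$, the threshold job costs at least
$$\frac{5j}{32K}+\frac12\Big(1-\frac j{4K}\Big)=\frac12+\frac j{32K}.$$
If it completes, then $p\le3/8$, so a look adds at least $1/16$. If it is killed, a look saves at most
$$\frac12\,\mathbb E\Big[\big(p(I)-\tfrac12\big)\mathbf 1\{I>j\}\Big]=\frac1{16}+\frac j{32K}+\epsilon\bar\chi\,\mathbf 1\{j=i\}>0,$$
where $\top>j$ for all $j$. At level $\top$, the threshold job alone costs $1=\frac{15}{16}+\frac1{16}$. Summing over all jobs,
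$$\mathbb E\Lambda\ \ge\ \frac{5b}4+\frac{15}{16}+\frac u{16}-\epsilon\,\mathbb E\big[\bar\chi\,\mathbf 1\{J=i\}\big].$$

Consider the following strategy. It touches exactly the jobs of $s$, in the manner above. It uses level $i$ if $\chi_s=1$ and level $0$ otherwise. It allocates $1/4$ to the final job after a kill of the threshold job, and $0$ otherwise. Under $P_\omega$ its cost is $\frac{5b}4+\frac{15}{16}-\epsilon\Pr(\chi_s=1)$, which is optimal by the last display. Any one of these strategies is also optimal under $P_0$.

Thus $r_0\ge u/16$. Since $\Pr(\chi_s=1)\ge1/2$ and $\epsilon\le1/16$,
$$r_\omega\ge\frac\epsilon2+\frac u{16}-\epsilon(v_\omega+u)\ge\epsilon\Big(\frac12-v_\omega\Big).$$

*Information.* Only the final job's observation has a different conditional law under $P_\omega$, and only on $E_s$ when the strategy looks. That observation is a function of one bit, whose conditional mean lies in $[1/8,7/8]$ under both laws. On this range, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le10(p-q)^2$. The two means differ only in the following cases.

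- $J=i$ and the threshold job is killed. The difference is at most $\frac{\theta/(4K)}{3/4}=\frac\theta{3K}$.
- The threshold job completes with $I\in\{i,i+1\}$. The difference is $\theta$, and a look is then a deviation.

This gives $\kappa_\omega\le10\theta^2\Pr(E_s)$. The number of $s$ for which $E_s$ occurs is at most $1$ outside $D$ and at most $2^b$ on $D$. Hence
$$\sum_\omega\kappa_\omega\le\frac{10\theta^2}{9K^2}(1+2^bu)+20\,\theta^2\,2^bu .$$
Divide by $|\mathcal A|\ge2^bK/2$ and substitute $\theta=8K\epsilon$. The result is at most $192\epsilon^2/(2^bK)+2624\,\epsilon^2Ku$. ∎

### B.2 Many signatures

Fix $\beta\in(0,1]$. Each signature independently has *type* $x\in\{1,\dots,m\}$ with probability $\beta/m$ each, and $X_1$ displays the type. The remaining probability $1-\beta$ is used only in Theorem 4. Put $n=\beta T/m$.

Type $x$ has law $P_{\omega_x}$. Under our prior the $\omega_x$ are independent. Each equals $0$ with probability $1/2$ and is otherwise uniform on $\mathcal A$. The class $\Pi$ contains one policy for each vector $(\omega_x)$, which uses the optimal strategy of Lemma 4 on each type. Thus $|\Pi|\le(2^bK)^m$, and no policy in $\Pi$ deviates.

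Fix a rule, a type $x$, and the laws of the other types. Let $\mathbb P_\omega$ be the law of the rule's random seed and all observations when $\omega_x=\omega$.

**Lemma 5 (testing).** *Let $\varsigma_t$ be strategies determined by the seed and the observations from signatures before $t$. If $\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le1/32$, then*
$$\frac\beta m\sum_{t\le T}\operatorname{avg}\mathbb E_\omega\,r_\omega(\varsigma_t)\ge\frac{\epsilon n}4 .$$

*Proof.* By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. Also $\operatorname{avg}v_\omega(\varsigma_t)\le1/|\mathcal A|\le1/8$ pointwise. Hence $\operatorname{avg}\mathbb E_\omega v_\omega(\varsigma_t)\le1/4$. Apply Lemma 4. ∎

Let $\varsigma_t$ be the strategy that the rule would use on signature $t$ if it had type $x$. The left side of Lemma 5 is then the rule's regret on type $x$, averaged over $\mathcal A$. For a design, we instead take $\varsigma_t$ to be the strategy of $\pi_t$ on type $x$.

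**Parameters.** Given $0<f\le2^{-b}$ with $n\ge f^{-3/2}$, set
$$\phi=\sqrt{f/2^b},\qquad K=\lceil9\phi/f\rceil,\qquad\epsilon=10^{-3}(n\phi)^{-1/2}.$$
Since $f\le\phi\le\sqrt f$, we have $9\le K\le10\phi/f$ and $2^bK\le10/\phi\le10/f$. Also $\theta\le0.08\sqrt{\phi/(nf^2)}\le1/8$, as required.

**Lemma 6 (few deviations give little information).** *With these parameters, suppose the expected number of deviations on type $x$ under $\mathbb P_0$ is at most $fn$. Then $\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le1/32$.*

*Proof.* By the chain rule and Lemma 4, the average is at most
$$2700\,\epsilon^2\Big(\frac n{2^bK}+Kfn\Big)\le2700\,\epsilon^2n\phi\Big(\frac19+10\Big)<\frac1{32}.\qquad∎$$

### B.3 Completing the proofs

**Proof of Theorem 2.** Take $\beta=1$ and the parameters above. An $f'$-design deviates only on control signatures, so Lemma 6 applies to every type. By Lemma 5 and $r_0\ge0$, the prior mean of the $\Lambda$-regret of the policies $\pi_t$ is at least
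$$m\cdot\frac12\cdot\frac{\epsilon n}4=\frac1{8000}\sqrt{\frac{mT}\phi}.$$
Some law in the prior attains this value. Divide by $2H$. ∎

**Proof of Proposition 2.** Take $m=\beta=1$, $K=9$, $\theta=1/8$, $b=\lceil\log_{4/3}(5T)\rceil$ and $H=3b+2$. Each policy in $\Pi$ touches one fixed job per triple, whatever it observes. The override touches the other job with probability $f$, independently across triples. The expected number of $s$ for which $E_s$ occurs is therefore $(1+f)^b\le(3/2)^b$. By the chain rule and Lemma 4,
$$\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le10\,\theta^2\,T\,(3/4)^b\le\frac1{32}.$$
Lemma 5 gives $\mathrm{Reg}_T\ge\epsilon T/(8H)$ for some law, with $\epsilon=1/576$. Finally, $|\Pi|\le9\cdot2^b=T^{O(1)}$. ∎

**Proof of Theorem 4.** Take $\beta=\alpha$ and
$$b=\min\Big\{\Big\lfloor\frac{H-2}3\Big\rfloor,\ \Big\lfloor\frac{\log_2n}3\Big\rfloor\Big\},\qquad f=2^{b/5}n^{-2/5}.$$
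Here $f$ is only a parameter of the construction; the rule is unrestricted. We have $f\le2^{-b}$, $n\ge f^{-3/2}$ and $n\phi=f^{-2}$. Thus $\epsilon=10^{-3}f$ and $|\Pi|\le(10/f)^m\le(10T)^m$.

*From the constraint to the penalty.* With probability $1-\alpha$, the signature is a *filler*. All its requirements equal $1/2$, and $X_1$ displays this fact together with an independent uniform $Z\in[0,1]$. Each filler job contributes at least $1/2$ to $\Lambda$, with equality for the allocations $0$ and $1/2$.

Let $\pi^\star$ be the policy for the true vector $(\omega_x)$. Let $q_h$ be its kill probability at position $h$ on a non-filler signature. On fillers, define it to allocate $0$ to job $h$ when $Z\le\alpha(1-q_h)/(1-\alpha)$, and $1/2$ otherwise. This threshold lies in $[0,1]$ because $\alpha\le1/2$.

The policy $\pi^\star$ minimizes $\mathbb E\Lambda$ and has kill probability exactly $\alpha$ at every position. It is feasible, so its cost is at least $\mathrm{OPT}$. The rule has at most $\alpha HT$ expected kills, so
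$$H\sum_{t\le T}\mathcal E_t\ \ge\ \sum_{t\le T}\mathbb E\big[\Lambda_t(\text{rule})-\Lambda_t(\pi^\star)\big].$$
The right side is at least the sum of the rule's regrets on the $m$ types, each of which is nonnegative.

*The regret on one type.* Fix $x$ and the laws of the other types. If the expected number of deviations on type $x$ under $\mathbb P_0$ exceeds $fn$, Lemma 4 gives regret at least $fn/16$ when $\omega_x=0$. Otherwise Lemmas 5 and 6 give regret at least $\epsilon n/4=fn/4000$ on average over $\omega_x\in\mathcal A$. In both cases the prior mean is at least $fn/8000$.

Summing over the types, some law satisfies
$$\frac1T\sum_{t\le T}\mathcal E_t\ge\frac{mfn}{8000HT}=\frac{\alpha f}{8000H}.$$
Since $b\ge\frac13\min\{H,\log_2n\}-\frac43$, we have $f\ge\frac12\min\{2^{H/15}n^{-2/5},\ n^{-1/3}\}$. ∎
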